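# Two admissible pairs as a constraint qualification for state-constrained Neumann boundary control on $C^{1,\alpha}$ domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Neumann boundary control of the Poisson equation in dimension $N\ge3$, with box constraints on the control and two-sided bounds on the boundary values of the state. The source and the control bounds lie in $L^s$ with $s>N-1$ and allow more than one compatible control. The state bounds are Hölder continuous and do not touch. On $C^{1,\alpha}$ domains we prove that the admissible set is empty, consists of one pair, or satisfies Slater's condition. The best Slater margin is bounded below by a power of the diameter of the set of admissible states. Consequently, a feasible problem has measure multipliers for all targets exactly when it has two admissible pairs. A Hölder error bound for the states, and an algebraic convergence rate for the states of the Henig relaxation, hold without any constraint qualification. The main tool is a polynomial lower bound for harmonic functions whose normal derivative has locally one sign.

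**Keywords:** optimal control, state constraints, admissibility, Slater condition, error bound, Henig dilating cone, unique continuation

## 1. Introduction

Optimality conditions for elliptic control problems with pointwise state constraints are usually derived under Slater's condition, which requires a control whose state stays strictly inside its bounds (see Casas, 1993). When the control is bounded as well, this is a real hypothesis on the data. Known substitutes include results for almost every value of the state bound (Bonnans and Casas, 1995) and conditions of finite codimension (Liu, Lü, Zhang and Zhang, 2021).

Kogut, Leugering and Schiel (2016) single out two difficulties. The admissible set may be very thin or empty, and they describe its characterization as largely open. Moreover, constraint qualifications based on interior points may be unavailable. They enlarge the ordering cone to a Henig dilating cone, an approach related to that of Khan and Sama (2013), and obtain multipliers for the relaxed problems under their Hypothesis (H1\*): there are two different admissible pairs. To return to the original problem they assume that the relaxed multipliers remain bounded, and they note that this is hard to verify (their Theorem 9 and Remark 6).

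We show that, for their Neumann problem, (H1\*) is itself a constraint qualification. On $C^{1,\alpha}$ domains, and under the assumptions (A1)–(A3) below, we prove the following.

- Two admissible pairs imply Slater's condition. If their states differ by $D$ in the maximum norm, there is a Slater point with margin at least $cD^{1/\kappa}$.
- For a feasible problem, (H1\*) is necessary and sufficient for the multiplier rule to hold for all targets. It is also equivalent to the $L^1$ boundedness of the Henig multipliers for all targets.
- For every feasible problem, a state that violates its bounds by $\delta$ lies within $C\delta^{\kappa/2}$ of an admissible state. The constants do not depend on the Slater margin, which may be zero.

The qualitative statements also hold on Lipschitz polyhedra, and a weaker one holds on every Lipschitz domain.

The first statement is false for general systems of linear inequalities, which may have many solutions and no strict one. The classical error bounds of Hoffman (1952), Robinson (1975) and Sturm (2000) use, respectively, finitely many linear constraints, a Slater point, and finite dimension. None of these is assumed here.

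The proof begins with a standard dual certificate, as in facial reduction (Borwein and Wolkowicz, 1981). This certificate is a harmonic function $p$ whose normal derivative is a measure. Unique continuation of such functions is the usual source of bang-bang principles (see, for instance, Glashoff and Weck, 1976). We need quantitative information about $p$ even near the support of the measure, where no homogeneous boundary condition holds. The key observation is that the measure has locally one sign, and that this prevents $p$ from vanishing to infinite order. It yields a sublevel estimate of the kind usually assumed in bang-bang control (Wachsmuth and Wachsmuth, 2011).

The idea that a sign on the boundary excludes infinite-order vanishing is due to Baouendi and Rothschild (1993), who treated boundary values on flat or spherical boundaries. Berhanu (2021) treats analytic boundaries. For homogeneous Neumann or Robin conditions, see Adolfsson and Escauriaza (1997), Li (2023), Cai, Zhu and Zhuge (2025), and the preprint arXiv:2612.29179.

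Our data are more regular than those of Kogut, Leugering and Schiel (2016), so that the states are continuous. The limiting multipliers are measures, and we do not claim that they lie in $L^2$. The exponents are not computed explicitly.

## 2. Statement of the control problem and main results

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded connected Lipschitz domain with boundary $\Gamma$. Integrals over $\Gamma$, and $|S|$ for $S\subset\Gamma$, refer to surface measure unless another measure is indicated. Given $y_d\in L^2(\Omega)$ and $w_d\in L^2(\Gamma)$, we minimize
$$I(u,y)=\|y-y_d\|_{L^2(\Omega)}^2+\|u-w_d\|_{L^2(\Gamma)}^2 \tag{1}$$
subject to
$$-\Delta y=h\ \text{ in }\Omega,\qquad \partial_\nu y=u\ \text{ on }\Gamma,\qquad u\in U_{ad}=\{u:\xi_1\le u\le\xi_2\}, \tag{2}$$
$$\zeta_1\le y\le\zeta_2\quad\text{on }\Gamma. \tag{3}$$
The problem of Kogut, Leugering and Schiel (2016) is the case $\zeta_1=0$. Throughout, we assume the following for some $s>N-1$, $\sigma\in(0,1)$ and $M\geq1$.

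**(A1)** The functions $h\in L^s(\Omega)$ and $\xi_1,\xi_2\in L^s(\Gamma)$ have norms at most $M$, and $\xi_1\le\xi_2$.

**(A2)** The functions $\zeta_1,\zeta_2\in C^{0,\sigma}(\Gamma)$ have norms at most $M$, and $\zeta_2-\zeta_1\ge1/M$.

**(A3)** $\int_\Gamma\xi_1<-\int_\Omega h<\int_\Gamma\xi_2$.

If (A3) fails, at most one control is compatible with (2). We allow $\xi_1=\xi_2$ on part of $\Gamma$, so the control may act on any subset of positive measure.

After decreasing $\sigma$, every weak solution $w\in H^1(\Omega)$ of
$$-\Delta w=f\in L^s(\Omega),\qquad \partial_\nu w=g\in L^s(\Gamma) \tag{4}$$
satisfies
$$\|w\|_{C^{0,\sigma}(\overline\Omega)}\le C\big(\min_\Gamma|w|+\|f\|_{L^s}+\|g\|_{L^s}\big). \tag{5}$$
This follows from Nittka (2011) and Poincaré's inequality. We write $\|\cdot\|_\infty$ for the norm of $C(\overline\Omega)$.

Let $\mathcal A$ be the set of pairs satisfying (2), and let $\Xi\subset\mathcal A$ be the set of admissible pairs, which also satisfy (3). Define the margins
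$$m(y)=\min_\Gamma\min\{y-\zeta_1,\ \zeta_2-y\},\qquad m^*=\max_{(u,y)\in\mathcal A}m(y).$$
The maximum is attained by (5) and weak compactness. Slater's condition means $m^*>0$.

**Theorem 1** *Suppose that $\Gamma$ is of class $C^{1,\alpha}$ for some $\alpha\in(0,1)$, or that $\Gamma$ is of class $C^{1,1}$ near almost every one of its points. Then exactly one of the following holds.*

1. *$m^*<0$ and $\Xi=\emptyset$.*
2. *$m^*=0$ and $\Xi$ consists of one pair. At almost every point of $\Gamma$, this pair attains one of the four bounds $\xi_1,\xi_2,\zeta_1,\zeta_2$.*
3. *$m^*>0$ and $\Xi$ is infinite.*

*On an arbitrary Lipschitz domain, $m^*>0$ whenever there are two different admissible pairs whose controls differ by a function that is continuous at almost every point.*

Case 2 does occur. It arises from any infeasible problem by widening the state bounds until they can first be met.

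**Theorem 2** *Let $\Gamma\in C^{1,\alpha}$ and $\Xi\ne\emptyset$, and let $D$ be the diameter in $C(\overline\Omega)$ of the set of admissible states. There are $c,C>0$ and $\kappa\in(0,1]$, depending only on $\Omega,s,\sigma,M$, with the following properties.*

*(i) $cD^{1/\kappa}\le m^*\le D/2$.*

*(ii) If $(u,y)\in\mathcal A$ and $m(y)\ge-\delta$ with $0<\delta\le1$, then there is $(\tilde u,\tilde y)\in\Xi$ with $\|y-\tilde y\|_\infty\le C\delta^{\kappa/2}$.*

We next recall the Henig relaxation. In $\mathbb W=L^2(\Gamma)^2$, let $\Lambda$ be the cone of nonnegative pairs, with base $\mathcal B=\{\eta\in\Lambda:\int_\Gamma(\eta_1+\eta_2)=1\}$. Put
$$\Lambda_\varepsilon=\operatorname{cl\,cone}\big(\mathcal B+\{\eta:\|\eta\|_{\mathbb W}\le\varepsilon\}\big),\qquad G(y)=(y-\zeta_1,\ \zeta_2-y).$$
Suppose that $\Xi\neq\emptyset$, and let $(u^0,y^0)$ be the solution of (1)–(3). For small $\varepsilon>0$, let $(u_\varepsilon,y_\varepsilon)$ minimize $I$ over $\mathcal A$ subject to $G(y)\in\Lambda_\varepsilon$.

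Since $\Lambda\setminus\{0\}\subset\operatorname{int}\Lambda_\varepsilon$ (Kogut, Leugering and Schiel, 2016, Proposition 2), the relaxed problem has a multiplier $\mu_\varepsilon\in\Lambda_\varepsilon^*\subset\Lambda$. It satisfies
$$I(u_\varepsilon,y_\varepsilon)\le I(u,y)-\langle\mu_\varepsilon,G(y)\rangle\qquad\forall\,(u,y)\in\mathcal A. \tag{6}$$

We say that the *multiplier rule* holds if there are nonnegative measures $\mu_1,\mu_2$ on $\Gamma$ and a function $p$ such that
$$\begin{gathered}
-\Delta p=2(y^0-y_d),\qquad \partial_\nu p=\mu_2-\mu_1,\\
\int_\Gamma(y^0-\zeta_1)\,d\mu_1=\int_\Gamma(\zeta_2-y^0)\,d\mu_2=0,\\
\int_\Gamma\big(2(u^0-w_d)+p\big)(u-u^0)\ge0\qquad\forall\,u\in U_{ad}.
\end{gathered}\tag{7}$$

**Theorem 3** *Let $\Xi\ne\emptyset$, and let $\Gamma$ be as in the first part of Theorem 1. The following are equivalent.*

*(a) There are two different admissible pairs.*

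*(b) Slater's condition holds.*

*(c) For all $y_d,w_d$, the multipliers $\mu_\varepsilon$ remain bounded in $L^1(\Gamma)^2$ as $\varepsilon\to0$.*

*(d) For all $y_d,w_d$, the multiplier rule holds.*

*In that case, every weak-$*$ cluster point of $\mu_\varepsilon$ satisfies (7) with a suitable $p$. If $\Gamma\in C^{1,\alpha}$, then, whether or not (a) holds,*
$$D^{1/\kappa}\|\mu_\varepsilon\|_{L^1}\le C,\qquad \|y_\varepsilon-y^0\|_\infty\le C\varepsilon^{\kappa'} \tag{8}$$
*for small $\varepsilon$. Here $C,\kappa'>0$ depend only on $\Omega,s,\sigma,M$ and the norms of $y_d,w_d$.*

## 3. Admissibility and the dual problem

Let $f_0\in L^2(\Omega)$, and let $\mu$ be a measure on $\Gamma$ with $\int_\Omega f_0+\mu(\Gamma)=0$. The problem $-\Delta p=f_0$, $\partial_\nu p=\mu$ is understood by transposition:
$$\int_\Omega f_0w+\int_\Gamma w\,d\mu=\int_\Omega pf+\int_\Gamma pg\qquad\text{for all }w\text{ as in (4)}. \tag{9}$$

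We recall the usual construction. Approximate $\mu^\pm$ weakly-$*$ by bounded densities of the same mass, supported within distance $1/j$ of $\operatorname{supp}\mu^\pm$. Let $p_j\in H^1(\Omega)$ be the corresponding solutions with a fixed mean. Nittka's estimate, which also allows divergence-form data, shows by duality that $p_j$ is bounded in $W^{1,\beta}(\Omega)$ for $\beta<N/(N-1)$. Thus $p_j$ converges in $L^{s'}(\Omega)$ and $L^{s'}(\Gamma)$ to a solution $p$ of (9). This solution is unique up to a constant.

We also use the following consequence of (A3).

**(L)** If $g\in L^{s'}(\Gamma)$ and $\bar u$ minimizes $\int_\Gamma gu$ over $\{u\in U_{ad}:\int_\Gamma u=-\int_\Omega h\}$, then $\bar u$ minimizes $\int_\Gamma(g-\lambda)u$ over $U_{ad}$ for some $\lambda\in\mathbb R$.

Indeed, take for $\lambda$ a subgradient of the convex function $t\mapsto\min\{\int gu:u\in U_{ad},\ \int u=t\}$ at the point $-\int h$, which is interior to its domain.

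A measure is called *$r_0$-separated* if the supports of its positive and negative parts are at distance at least $r_0$.

**Lemma 1** *Let $0\le m^*\le1/(4M)$, and let $(u^*,y^*)\in\mathcal A$ satisfy $m(y^*)=m^*$. There are a measure $\mu$ with $\mu(\Gamma)=0$ and $|\mu|(\Gamma)=1$, and a solution $p$ of $\Delta p=0$, $\partial_\nu p=\mu$, with the following properties.*

*(i) The measure $\mu$ is $r_0$-separated, with $r_0=r_0(\Omega,s,\sigma,M)>0$.*

*(ii) $y^*=\zeta_1+m^*$ on $\operatorname{supp}\mu^-$, and $y^*=\zeta_2-m^*$ on $\operatorname{supp}\mu^+$. Moreover, $u^*=\xi_1$ a.e. on $\{p>0\}$, and $u^*=\xi_2$ a.e. on $\{p<0\}$.*

*(iii) For $(u,y)\in\mathcal A$, the differences $z=y-y^*$ and $v=u-u^*$ satisfy*
$$\int_\Gamma|z|\,d|\mu|+\int_\Gamma|p||v|\le2\big(m^*-m(y)\big). \tag{10}$$

**Proof** In $C(\Gamma)^2$, separate the convex set $\{G(y):(u,y)\in\mathcal A\}$ from the open set of pairs whose components both exceed $m^*$. This gives $\mu_1,\mu_2\ge0$ of total mass one such that
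$$\int(y-\zeta_1)\,d\mu_1+\int(\zeta_2-y)\,d\mu_2\le m^*\quad\text{on }\mathcal A.$$
Constants can be added to $y$, so $\mu_1(\Gamma)=\mu_2(\Gamma)$.

Equality must hold for $y^*$. Hence $y^*-\zeta_1=m^*$ on $\operatorname{supp}\mu_1$, and $\zeta_2-y^*=m^*$ on $\operatorname{supp}\mu_2$. On the second set, $y^*-\zeta_1\ge m^*+1/(2M)$. By (5), the measure $\mu=\mu_2-\mu_1$ satisfies (i).

The state $y^*$ minimizes $\int y\,d\mu=\int_\Omega ph+\int_\Gamma pu$ over $\mathcal A$. By (L), we can choose the constant in $p$ so that $p(u-u^*)\ge0$ a.e. for all $u\in U_{ad}$. This proves (ii).

Put $t=m^*-m(y)\geq0$. On $\operatorname{supp}\mu_1$ we have $z\ge-t$, and hence $|z|\le2t+z$. On $\operatorname{supp}\mu_2$ we have $|z|\le2t-z$. Therefore
$$\int|z|\,d|\mu|\le2t-\int z\,d\mu=2t-\int|p||v|. \qquad\square$$

**Proof of Theorem 1** Only the case $m^*=0$ needs proof, since for $m^*>0$ we may add small constants to a maximizing state. Let $(u^*,y^*)$ and $(u,y)$ be admissible, and put $Z=\operatorname{supp}\mu$. By (10), $z=0$ on $Z$ and $pv=0$ a.e. It suffices to show that $v=0$ a.e. on $\Gamma\setminus Z$. Indeed, then
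$$\int_\Omega|\nabla z|^2=\int_\Gamma zv=0,$$
so $z=0$ and $v=0$.

Near points of $\Gamma\setminus Z$, local estimates for the $p_j$ show that $p$ is a continuous $H^1$ solution with zero Neumann data. Also $p\not\equiv0$, since otherwise (9) with smooth $w$ gives $\mu=0$.

The function $p$ cannot vanish on a nonempty open subset of $\Gamma\setminus Z$, because its extension by zero would be harmonic there. Thus $v=0$ a.e. on a dense open subset of $\Gamma\setminus Z$. It follows that $v$ vanishes at each of its continuity points in $\Gamma\setminus Z$. This proves the last assertion of the theorem.

Under either hypothesis of the first part, $p\ne0$ a.e. on $\Gamma\setminus Z$. For $C^{1,\alpha}$ boundaries this is contained in Proposition 1 below. Near a $C^{1,1}$ point, the boundary zero set of a nontrivial solution with zero Neumann data has Hausdorff dimension at most $N-2$ (Li, 2023, Theorem 1.1). Hence $v=0$ a.e. on $\Gamma\setminus Z$. Lemma 1(ii) gives the statement about the four bounds. $\square$

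## 4. Harmonic functions with a normal derivative of one sign

The aim of this section is the following result.

**Theorem 4** *Let $\Gamma\in C^{1,\alpha}$ and $r_0>0$. There are $c,k>0$, depending only on $\Omega$ and $r_0$, with the following property. If $p\in H^1(\Omega)$ is harmonic and $\partial_\nu p$ is an $r_0$-separated measure, then*
$$\|p\|_{L^1(\Omega\cap B(x,r))}\ge cr^k\|p\|_{L^1(\Omega)}\qquad\forall\,x\in\Gamma,\ 0<r\le1.$$

There are two stages. Lemma 4 shows that the doubling index grows more slowly than any negative power of the radius. Lemma 5 shows that once this index is below a suitable negative power of the radius, the order of vanishing is finite.

Write $x=(x',x_N)$, $\Pi=\{x_N=0\}$ and $B_R^+=B_R\cap\{x_N>0\}$. Let $\phi(0)=0$ and $|\nabla\phi|\le\ell\le1/2$, and set
$$T(x)=(x',x_N+\phi(x')),\qquad d(x)=x_N-\phi(x').$$
Let $p\in H^1(T(B_R^+))$ be harmonic, with nonnegative weak normal derivative on $T(B_R\cap\Pi)$. We call the even extension $q$ of $p\circ T$ a *one-signed solution in $B_R$ of slope $\ell$*. It satisfies
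$$-\operatorname{div}\big((\mathrm{Id}+E)\nabla q\big)=\mu_q\ge0,\qquad \operatorname{supp}\mu_q\subset\Pi,\qquad |E(x)|\le C|\nabla\phi(x')|, \tag{11}$$
where $\mathrm{Id}+E$ is uniformly elliptic and $\mu_q$ is twice the pullback of $\partial_\nu p$. The class is preserved by dilations and by translations along $\Pi$. We write $Q(r)=\|q\|_{L^1(B_r)}$.

**Lemma 2** *There are $\beta>1$ and $C$, depending only on $N$, such that for $B(x,2\rho)\subset B_R$,*
$$\rho^2\mu_q(B(x,\rho))+\rho^{1+N-N/\beta}\|\nabla q\|_{L^\beta(B(x,\rho))}\le C\|q\|_{L^1(B(x,2\rho))}.$$

**Proof** Normalize $x=0$, $\rho=1$ and $Q(2)=1$. The negative part of $q$ is a subsolution, so $w=q+C\ge1$ in $B_{7/4}$. The weak Harnack inequality bounds $w$ in $L^t(B_{3/2})$ for $t<N/(N-2)$ (Gilbarg and Trudinger, 2001, Chapter 8).

Test (11) with $\theta^2w^{-\epsilon}$, where $\theta$ is a cutoff and $\epsilon>0$ is small. This bounds $w^{-1-\epsilon}|\nabla w|^2$ in $L^1(B_{5/4})$. Hölder's inequality then bounds $\nabla w$ in $L^\beta(B_{5/4})$ for $\beta$ close to one. Testing with a cutoff bounds $\mu_q(B_1)$. $\square$

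Call a smooth function $\varphi$ *pseudoconvex* on a compact set $A$ if $\nabla\varphi\ne0$ there and
$$\varphi''(\xi,\xi)+\varphi''(\nabla\varphi,\nabla\varphi)>0\quad\text{whenever }\xi\perp\nabla\varphi,\ |\xi|=|\nabla\varphi|.$$
For $g\in C_c^\infty(\operatorname{int}A)$, $v=e^{\tau\varphi}g$ and large $\tau$, we then have, in $L^2$ norms,
$$\tau^3\|v\|^2+\tau\|\nabla v\|^2+\tau^2\|\nabla\varphi\cdot\nabla v\|^2\le C\|e^{\tau\varphi}\Delta g\|^2. \tag{12}$$
The bound for the first two terms is Carleman's estimate (Hörmander, 1963, Theorem 8.3.1). For the third, write $e^{\tau\varphi}\Delta g=S_1v+S_2v$, where
$$S_1=\Delta+\tau^2|\nabla\varphi|^2,\qquad S_2=-2\tau\nabla\varphi\cdot\nabla-\tau\Delta\varphi.$$
Integration by parts gives $|(S_1v,S_2v)|\le C(\tau^3\|v\|^2+\tau\|\nabla v\|^2)$. Hence $\|S_2v\|\le C\|e^{\tau\varphi}\Delta g\|$, which proves (12).

**Lemma 3** *For every compact set $W\subset\{\omega\in\mathbb R^N:\omega_N>0\}$ there is $\delta>0$ with the following property. For every $\eta>0$ there are $R\geq8$ and $\ell>0$ such that*
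$$\int_{B_4^+}|q|\le\eta\int_{B_R^+}|q|\,e^{\omega\cdot x-\delta|x|}\,dx$$
*for all $\omega\in W$ and all one-signed solutions in $B_R$ of slope $\ell$.*

**Proof** The inequality for $(\omega,\delta)$ implies it for $(\omega',\delta/2)$ when $|\omega'-\omega|\le\delta/2$. So we may fix $\omega=(a,b)$ with $b>0$. Put
$$\psi(x)=a\cdot x'+b|x_N|,\qquad \varphi_0(x)=a\cdot x'+\tfrac b2x_N+\lambda x_N^2-|x|^2 .$$
For large $\lambda$, the function $\varphi_0$ is pseudoconvex at $0$. Choose $\rho>0$ so that it is pseudoconvex on $\overline B_\rho$, with $\lambda\rho\le b/2$ and $3\rho\le b$. Set $\delta=\rho/4$. Let $\theta\in C_c^\infty(B_\rho)$ be nonnegative and equal to one on $B_{\rho/2}$.

Suppose the assertion fails for some $\eta$. Take counterexamples with $R\to\infty$, $\ell\to0$ and $\int_{B_4^+}|q|=1$. By Lemma 2, a subsequence converges in $L^1_{loc}$ to an even function $q\not\equiv0$ such that
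$$-\Delta q=\mu\ge0,\qquad \operatorname{supp}\mu\subset\Pi,\qquad \int_{\mathbb R^N}|q|e^{\psi-\delta|x|}<\infty. \tag{13}$$

*First, $\mu=0$.* Let $\gamma_\tau$ be the probability density on $\mathbb R^{N-1}$ proportional to $e^{-\tau|\xi|^2/4}$. Define
$$H_\tau(x)=\int e^{(a+i\xi)\cdot x'}\cos\Big(x_N\sqrt{(a+i\xi)\cdot(a+i\xi)}\Big)\gamma_\tau(\xi)\,d\xi .$$
This function is real and harmonic, and it equals $e^{a\cdot x'-|x'|^2/\tau}$ on $\Pi$.

Shift the contour by $2ix'/\tau$. Use the inequalities $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ and $|x_N||\xi|\le2x_N^2/\tau+\tau|\xi|^2/8$. We obtain
$$|H_\tau(x)|\le Ce^{a\cdot x'+(2x_N^2-|x'|^2)/\tau}.$$
By interior estimates, $\nabla H_\tau$ obeys the same bound in $B_{\rho\tau}$ for large $\tau$. For $\rho\tau/2\le|x|\le\rho\tau$, the exponent is at most $\psi-|x|^2/\tau\le\psi-2\delta|x|$. Thus (13) gives
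$$\int\theta(x/\tau)H_\tau\,d\mu=-\int q\,\Delta\big(\theta(x/\tau)H_\tau\big)\longrightarrow0\qquad(\tau\to\infty).$$
Since $\mu\ge0$, Fatou's lemma gives $\mu=0$.

*Second, $q=0$.* Now $q$ is harmonic in $\mathbb R^N$, and (13) gives $|q|+|\nabla q|\le Ce^{-\psi+\delta|x|}$. Apply (12) to $g=\theta(x)q(\tau x)$ with the weight $\varphi_0$. Since $\varphi_0\le\psi-|x|^2$ on $B_\rho$, we get
$$\tau^{3-N}\int_{B_4}q^2\le C\tau^2e^{-\tau\rho^2/4}.$$
Letting $\tau\to\infty$ gives $q\equiv0$, a contradiction. $\square$

**Lemma 4** *There is $L_0=L_0(N)\ge16$ such that for each $L\ge L_0$ there are $\ell,C>0$ with*
$$Q(1)\le C\,Q(1/L)^{1/3}Q(L)^{2/3}$$
*for all one-signed solutions in $B_L$ of slope $\ell$.*

**Proof** In this proof, $C$ depends only on $N$ and $L$. We take $\ell$ small and $\tau$ large.

*Step 1: a Carleman–Hardy inequality.* On $A=\{1/(16L)\le|x|\le2L\}$, put
$$\varphi(x)=f(|x-x_*|),\qquad x_*=\frac{e_N}{32L},\qquad f(r)=-\log r+\frac r{4L}.$$
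Here $f'<0$ and $f''+f'/r>0$, so $\varphi$ is pseudoconvex. The function $e^{\varphi}$ lies between two absolute multiples of $1/|x|$.

Moreover, $\partial_N\varphi>0$ on $A\cap\Pi$. Hence $\nabla\varphi\cdot\nabla d\ge1/C$ on $A\cap\{0<d<1/C\}$. For $v$ compactly supported in $\operatorname{int}A\cap\{d>0\}$, the identity
$$\int\frac{v^2}{d^2}\nabla\varphi\cdot\nabla d=\int\frac{2v\nabla\varphi\cdot\nabla v+v^2\Delta\varphi}{d}$$
gives $\|v/d\|\le C(\|\nabla\varphi\cdot\nabla v\|+\|v\|)$. Together with (12), this yields
$$\tau^3\|v\|^2+\tau^2\|v/d\|^2\le C\|e^{\tau\varphi}\Delta g\|^2,\qquad v=e^{\tau\varphi}g. \tag{14}$$

*Step 2: cutting off the boundary layer.* Let $w=e^{\tau\varphi\circ T}|q|$ on $\{x_N>0\}$, and let $A_0=\{1/(2L)\le|x|\le L/4\}$. Define
$$F(z)=\tau^N\int_{B^+(z,4/\tau)}w\quad(z\in\Pi),\qquad J=\frac1\tau\int_{A_0\cap\Pi}F^2 .$$
Let $e$ be the integral of $w$ over the upper halves of the two shells $\{1/(8L)\le|x|\le1/L\}$ and $\{L/8\le|x|\le L\}$.

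Choose a smooth cutoff $\theta$ such that $\theta\circ T=1$ on $A_0$ and $\theta\circ T=0$ outside $\{1/(4L)\le|x|\le L/2\}$. Choose a smooth $\chi$ equal to $0$ for $d\le1/\tau$ and to $1$ for $d\ge2/\tau$, with $|\nabla^j\chi|\le C\tau^j$ for $j=1,2$. Such a $\chi$ is obtained by mollifying an indicator function. Put $g=\theta\chi p$ and $v=e^{\tau\varphi}g$.

For $x_N\ge1/\tau$, interior estimates give
$$\big(e^{\tau\varphi}(|p|+\tau^{-1}|\nabla p|)\big)(Tx)\le C\tau^N\int_{B(x,1/\tau)}w.$$
The right-hand side is at most $CF(x',0)$ if $x_N\le2/\tau$. It is at most $C\tau^Ne$ if $x$ lies in the *edge region*
$$\{1/(5L)\le|x|\le2/(3L)\}\cup\{L/5\le|x|\le2L/3\}.$$
Likewise, $F\le\tau^Ne$ at points of $\Pi$ in the edge region. Since $p$ is harmonic, (14) implies
$$\tau^{-1}\|v\|^2+\tau^{-2}\|v/d\|^2\le C(J+\tau^{2N}e^2). \tag{15}$$

*Step 3: absorbing the layer.* Take $\delta$ from Lemma 3 for $W=\nabla\varphi(A\cap\Pi)$. Let $R$ correspond to a number $\eta\in(0,1)$, to be chosen below. For small $\ell$ and large $\tau$, we have $|\nabla(\varphi\circ T)-\nabla\varphi(z)|\le\delta/2$ on $B(z,R/\tau)$, for every $z\in A_0\cap\Pi$. Lemma 3, applied to $q(z+\cdot/\tau)$, gives
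$$F(z)\le C\eta\,\tau^N\int_{B^+(z,R/\tau)}w(x)e^{-\delta\tau|x-z|/2}\,dx. \tag{16}$$
Split this integral at $x_N=2/\tau$.

The lower part, including the factor $\tau^N$, is at most
$$C\tau^{N-1}\int_{\Pi\cap B(z,(R+4)/\tau)}F(z')e^{-\delta\tau|z'-z|/2}\,dz'.$$
We estimate it in $L^2(dz)$ by Young's inequality.

For the upper part, use the Cauchy–Schwarz inequality and
$$\tau^{N-1}\int_\Pi e^{-\delta\tau|x-z|/2}\,dz\le C(\tau x_N)^{-2}.$$
In this part, $w=|v|\circ T$ on $A_0$ and $x_N=d\circ T$.

For large $\tau$, all points outside $A_0$ that occur in these integrals belong to the edge region. Consequently,
$$J\le C\eta^2\big(J+\tau^{-2}\|v/d\|^2+\tau^{2N}e^2\big),$$
with $C$ independent of $\eta$ and $R$. Insert (15) and fix $\eta$ small. We get $J\le C\tau^{2N}e^2$, and therefore
$$\int_{\{1/L\le|x|\le1,\ x_N>0\}}w\le C(\|v\|+J^{1/2})\le C\tau^{N+1}e .$$

*Step 4: optimization.* The bounds for $e^\varphi$ give, with an absolute constant $C_0$,
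$$Q(1)\le C\tau^{N+1}C_0^\tau\big(L^\tau Q(1/L)+L^{-\tau}Q(L)\big).$$
If $L^{1/3}\ge2C_0$, then for all $\tau\ge\tau_0$,
$$Q(1)\le C\big(L^{4\tau/3}Q(1/L)+L^{-2\tau/3}Q(L)\big).$$
Unless $q=0$, we have $Q(1/L)>0$ by analyticity. Choose $\tau$ so that $L^{2\tau}=Q(L)/Q(1/L)$. If this value is below $\tau_0$, the assertion follows instead from $Q(1)\le Q(L)$. $\square$

The next lemma uses truncated Newton kernels, as in Sawyer (1984). It also uses a multipole that is positive on $\Pi$, which is the mechanism behind the theorem of Baouendi and Rothschild (1993).

**Lemma 5** *There are $k_0,C_*$, depending only on $N$ and $\alpha\in(0,1)$, with the following property. Let $k\ge k_0$ be even, and let $q$ be a one-signed solution in $B_4$ with*
$$|\nabla\phi(x')|\le k^{-C_*}|x'|^\alpha,\qquad Q(4)\le2^kQ(1/4).$$
*Then $Q(\rho)\ge(\rho/8)^{N+k}Q(1/4)$ for $0<\rho\le1/4$.*

**Proof** Here $C$ depends only on $N$ and $\alpha$. Let $\Phi(x)=c_N|x|^{2-N}$ be the Newton kernel. For $|x|<|y|$,
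$$\Phi(x-y)=\sum_{j\geq0}Z_j(x,y),\qquad Z_j(x,y)=c_N|x|^j|y|^{2-N-j}P_j\Big(\frac{x\cdot y}{|x||y|}\Big),$$
where $P_j$ is the Gegenbauer polynomial of index $N/2-1$. Each $Z_j$ is harmonic in $y\ne0$. We use the standard bounds $|P_j|+|P_j'|\le C(1+j)^N$ on $[-1,1]$, and $|P_k(0)|\ge k^{-C}$ for even $k\geq2$.

Put $\lambda=k-\alpha\in(k-1,k)$ and $K(x,y)=\Phi(x-y)-\sum_{j<k}Z_j(x,y)$. We claim that
$$\int|x|^{-N-\lambda}\big(|K(x,y)|+|y||\nabla_yK(x,y)|\big)\,dx\le k^C|y|^{2-N-\lambda}. \tag{17}$$
By homogeneity, take $|y|=1$. For $|x|\le1-1/k$, use the tail of the series. Its contribution is at most
$$C\sum_{j\ge k}\frac{j^N(1-1/k)^{j-\lambda}}{j-\lambda}\le k^C.$$
For $|x|\ge1-1/k$, the weight is bounded uniformly in $k$, so the terms $\Phi$ and $\nabla\Phi$ contribute at most $C$. Each $Z_j$ with $j<k$ contributes at most $C(1+j)^N/(\lambda-j)$. This proves (17).

Let $\theta\geq0$ be a standard cutoff equal to one on $\{\rho/2\le|x|\le1\}$ and supported in $\{\rho/4\le|x|\le2\}$. Then $v=\theta q$ satisfies
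$$-\Delta v=\theta\mu_q+\operatorname{div}V+f,\qquad V=\theta E\nabla q,\qquad f=-\nabla\theta\cdot(2\nabla q+E\nabla q)-q\Delta\theta. \tag{18}$$
Set
$$X=\int|x|^{-N-\lambda}|v|,\qquad Y=\int\big(|x|^{1-N-k}|V|+|x|^{2-N-k}|f|\big),\qquad e=(8/\rho)^{N+k}Q(\rho)+Q(4).$$

The function $Z_k(e_N,\cdot)/(c_NP_k(0))$ is harmonic near $\operatorname{supp}v$ and equals $|y|^{2-N-k}$ on $\Pi$. Testing (18) with it gives
$$\int|y|^{2-N-k}\theta\,d\mu_q\le k^CY. \tag{19}$$
This is where the sign of $\mu_q$ is used.

Since $v$ has compact support away from the origin, it is the potential of $-\Delta v$ with respect to the kernel $K$. We have $|y|^{-\lambda}\le2|y|^{-k}$ on $\operatorname{supp}\theta$. Thus (17)–(19) give $X\le k^CY$.

It remains to estimate $Y$. Lemma 2 bounds the term containing $f$ by $Ce$. For the other term, use $|E|\le Ck^{-C_*}|x|^\alpha$ and apply Lemma 2 on balls $B(x,|x|/(8k))$. The weights vary by a bounded factor on the doubled balls. Hence
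$$\int|x|^{1-N-k}|V|\le Ck^{1-C_*}\int_{\rho/8\le|x|\le3}|x|^{-N-\lambda}|q|\le Ck^{1-C_*}(X+e).$$
For large $C_*$, we absorb $X$ and obtain $X\le k^Ce$. Since $X\ge4^k(Q(1/4)-Q(\rho))$, it follows that
$$4^kQ(1/4)\le k^C\big((8/\rho)^{N+k}Q(\rho)+2^kQ(1/4)\big).$$
This gives the assertion for large $k$. $\square$

**Proof of Theorem 4** Normalize $\|p\|_{L^1(\Omega)}=1$. In balls of radius less than $r_0/2$, one of $\pm p$ has a nonnegative normal derivative. Lemma 2 in boundary charts, together with interior estimates, gives
$$\|p\|_{W^{1,1}(\Omega)}+|\partial_\nu p|(\Gamma)\le C\|p\|_{L^1(\Omega)}. \tag{20}$$
These functions therefore form a relatively compact family in $L^1(\Omega)$, and its limits are nonzero harmonic functions. Hence, for each fixed $r>0$, the norms $\|p\|_{L^1(\Omega\cap B(x,r))}$ have a positive lower bound, uniformly in $p$ and $x\in\Gamma$.

At $x\in\Gamma$, use tangent coordinates, in which $|\nabla\phi(x')|\le C|x'|^\alpha$. Fix $L\ge L_0$ with $L^\alpha>2^{C_*}$. Then fix $r_1$, independent of $x$ and $p$, so small that $\pm q$ is a one-signed solution in $B_{Lr_1}$ with the slope required by Lemma 4. Put
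$$n_j=\log\frac{Q(L^{1-j}r_1)}{Q(L^{-j}r_1)}.$$
We have $n_0\le C$, and Lemma 4 gives $n_{j+1}\le2n_j+C$. Thus $n_j\le C2^j$.

Let $r=L^{-j}r_1$. Choose an even $k\geq k_0$, depending only on $j$ and the constants, with $k\le C2^j$ and $Q(16r)\le2^kQ(r)$. The graph associated with $q(4r\,\cdot)$ has gradient at most $CL^{-j\alpha}|x'|^\alpha$. Since $L^\alpha>2^{C_*}$, this is at most $k^{-C_*}|x'|^\alpha$ for a sufficiently large fixed $j$.

Lemma 5 now applies to $q(4r\,\cdot)$. As $Q(r)$ is uniformly bounded below for this fixed $r$, the theorem follows. $\square$

## 5. The quantitative alternative and the error bound

Throughout this section, $\Gamma\in C^{1,\alpha}$. The measure $\mu$ is $r_0$-separated, with $\mu(\Gamma)=0$ and $|\mu|(\Gamma)=1$. The function $p$ is any solution of $\Delta p=0$, $\partial_\nu p=\mu$.

**Proposition 1** *There are $k,\vartheta,C>0$, depending only on $\Omega$ and $r_0$, such that for $0<r\le1$,*
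$$\big|\{x\in\Gamma:\ |\mu|(\overline B(x,8r))<r^k,\ |p(x)|<r^k\}\big|\le Cr^\vartheta. \tag{21}$$
*In particular, $p\ne0$ a.e. on $\Gamma\setminus\operatorname{supp}\mu$.*

**Proof** The approximations of Section 3 are eventually $r_0/2$-separated. Along a subsequence, $p_j\to p$ a.e. on $\Gamma$. Almost every point of the set in (21) then belongs to the corresponding sets for all large $j$. By Fatou's lemma, we may assume that $p\in H^1(\Omega)$.

We may also assume that $r$ is small. By (20), $\|p\|_{L^1(\Omega)}\ge c$. Let $k_1$ be the exponent in Theorem 4, and put $k=2k_1+1$.

Fix $x\in\Gamma$ with $|\mu|(\overline B(x,8r))<r^k$, and flatten the boundary in tangent coordinates at $x$. There is $\rho\in[r^2,r]$ such that
$$Q(4\rho)\le4^kQ(\rho),\qquad Q(\rho)\ge cr^{2k_1}.$$
The second inequality follows from Theorem 4. If the first failed for all $\rho=4^{-j}r\ge r^2$, iteration would give $Q(r^2)\le2r^k\|p\|_{L^1(\Omega)}$. For small $r$, this contradicts Theorem 4.

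The function $\tilde q=\rho^Nq(\rho\,\cdot)/Q(\rho)$ has norm one in $L^1(B_1)$ and bounded norm in $L^1(B_4)$. By Lemma 2, $\nabla\tilde q$ is bounded in $L^\beta(B_2)$. By (11),
$$-\Delta\tilde q=\tilde\mu+\operatorname{div}\tilde V,\qquad |\tilde\mu|(B_2)+\|\tilde V\|_{L^1(B_2)}\le Cr^\alpha.$$
Subtract the Newton potentials of these data, with $\tilde\mu$ and $\tilde V$ restricted to $B_2$. We obtain an even harmonic function $q_0$ in $B_2$ with $\|\tilde q-q_0\|_{L^1(B_2)}\le Cr^\alpha$. Now apply the trace inequality
$$\|g\|_{L^1(\Pi\cap B_1)}\le t^{-1}\|g\|_{L^1(B_2)}+Ct^{1-1/\beta}\|\nabla g\|_{L^\beta(B_{3/2})}$$
with $g=\tilde q-q_0$ and $t=r^{\alpha/2}$. It gives
$$\|\tilde q-q_0\|_{L^1(\Pi\cap B_1)}\le Cr^{2\alpha'}\quad\text{for some }\alpha'\in(0,1). \tag{22}$$

The function $q_0$ belongs to the family of even harmonic functions in $B_2$ with $\|q_0\|_{L^1(B_2)}\le C$ and $\|q_0\|_{L^1(B_1)}\ge1/2$. This family is compact in $C^\infty_{loc}(B_2)$. By analyticity and uniqueness for the Cauchy problem, no member has a restriction to $\Pi$ that vanishes to infinite order at a point. These restrictions are therefore of uniformly finite type on $\Pi\cap\overline B_1$. The standard sublevel estimate (see Carbery, Christ and Wright, 1999) gives
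$$|\{|q_0|\le t\}\cap\Pi\cap B_1|\le Ct^{\vartheta'} \tag{23}$$
with a uniform $\vartheta'>0$.

Where $|p|<r^k$, we have $|\tilde q|\le Cr$. At such a point, either $|\tilde q-q_0|\ge r^{\alpha'}$ or $|q_0|\le Cr^{\alpha'}$. By (22) and (23),
$$|\{|p|<r^k\}\cap\Gamma\cap B(x,\rho)|\le Cr^\vartheta\rho^{N-1}.$$
Vitali's covering lemma now proves (21). The last assertion follows on letting $r\to0$. $\square$

**Proposition 2** *Let $z\in H^1(\Omega)$ be harmonic, and let $v=\partial_\nu z$. Suppose that $\|z\|_{C^{0,\sigma}}+\|v\|_{L^s}\le M'$. Then*
$$\|z\|_\infty\le C\Big(\int_\Gamma|z|\,d|\mu|+\int_\Gamma|p||v|\Big)^\kappa,$$
*where $C>0$ and $\kappa\in(0,1]$ depend only on $\Omega,r_0,s,\sigma,M'$.*

**Proof** Denote the bracket by $\epsilon$. We may assume $\epsilon<1$. Let $r\in(0,1)$ satisfy $\epsilon\le r^{k+2}$, with $k$ as in Proposition 1, and put
$$S=\{x\in\Gamma:|z(x)|>(1+8M')r^\sigma\}.$$
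For $x\in S$, we have $|z|\ge r^\sigma$ on $\Gamma\cap\overline B(x,8r)$. Hence $|\mu|(\overline B(x,8r))\le\epsilon r^{-\sigma}<r^k$.

Split $S$ according to whether $|p|\ge r^k$. Proposition 1 and Hölder's inequality give
$$\int_S|v|\le\epsilon r^{-k}+Cr^{\vartheta(1-1/s)}.$$
Consequently,
$$\int_\Omega|\nabla z|^2=\int_\Gamma zv\le C\big(r^\sigma+r^2+r^{\vartheta(1-1/s)}\big).$$
Take $r=\epsilon^{1/(k+2)}$, or let $r\to0$ if $\epsilon=0$. Poincaré's inequality and interpolation with the $C^{0,\sigma}$ bound control the oscillation of $z$ by a power of $\epsilon$. Finally, $\min_\Gamma|z|\le\epsilon$ because $|\mu|(\Gamma)=1$. $\square$

**Proof of Theorem 2** By (5), the states with $m(y)\ge-1$ are uniformly bounded in $C^{0,\sigma}$. Let $(u^*,y^*)$ maximize the margin. If $m^*\le1/(4M)$, Lemma 1 and Proposition 2 give
$$\|y-y^*\|_\infty\le C\big(m^*-m(y)\big)^\kappa\qquad\text{for }(u,y)\in\mathcal A,\ m(y)\ge-1. \tag{24}$$
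If $m^*>1/(4M)$ and $m(y)\geq-1$, the left-hand side is bounded by a constant. In either case, $D\le C(m^*)^\kappa$. The states $y^*\pm m^*$ are admissible, so $D\ge2m^*$. This proves (i).

For (ii), suppose first that $m^*\ge\sqrt\delta$. Since $m$ is concave, the pair
$$(\tilde u,\tilde y)=(1-\sqrt\delta)(u,y)+\sqrt\delta\,(u^*,y^*) \tag{25}$$
is admissible, and $\|y-\tilde y\|_\infty\le C\sqrt\delta$.

If $m^*<\sqrt\delta$, take $(\tilde u,\tilde y)=(u^*,y^*)$. When $\sq\delta\le1/(4M)$, estimate (24) applies. Otherwise the assertion follows from the uniform bound on the states. $\square$

## 6. Henig relaxation and optimality conditions

**Proof of Theorem 3** *Convergence of the relaxed solutions.* Let $\varepsilon\sqrt{2|\Gamma|}\le1/2$. If $g=t(b+\eta)$ with $t\geq0$, $b\in\mathcal B$ and $\|\eta\|_{\mathbb W}\le\varepsilon$, then
$$\|g^-\|_{\mathbb W}\le t\varepsilon\le2\varepsilon\int_\Gamma(g_1+g_2).$$
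The inequality between the outer terms extends to $\Lambda_\varepsilon$ by closure. For $g=G(y_\varepsilon)$, the integral equals $\int_\Gamma(\zeta_2-\zeta_1)$. Thus $\|G(y_\varepsilon)^-\|_{\mathbb W}\le C\varepsilon$.

By (5), the states $y_\varepsilon$ are uniformly bounded in $C^{0,\sigma}$. Interpolation gives
$$m(y_\varepsilon)\ge-\delta,\qquad \delta=C\varepsilon^{2\sigma/(2\sigma+N-1)}. \tag{26}$$
Also $I(u_\varepsilon,y_\varepsilon)\le I(u^0,y^0)$. Every cluster point is therefore admissible and optimal. Hence $u_\varepsilon\rightharpoonup u^0$ in $L^2(\Gamma)$ and $y_\varepsilon\to y^0$ uniformly.

*(a) implies (b).* This is Theorem 1.

*(b) implies (c).* Insert a maximizer $(u^*,y^*)$ of the margin into (6). Since $\mu_\varepsilon\ge0$, we obtain
$$m^*\|\mu_\varepsilon\|_{L^1}\le I(u^*,y^*)\le C. \tag{27}$$

*(c) implies (d).* Let $(\mu_1,\mu_2)$ be a weak-$*$ cluster point of $\mu_\varepsilon$. Passing to the limit in (6) gives
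$$I(u^0,y^0)\le I(u,y)-\int(y-\zeta_1)\,d\mu_1-\int(\zeta_2-y)\,d\mu_2\qquad\text{on }\mathcal A.$$
The choice $(u,y)=(u^0,y^0)$ proves the complementarity conditions. Differentiating along segments, with $z=y-y^0$ and $v=u-u^0$, gives
$$2\int_\Omega(y^0-y_d)z+2\int_\Gamma(u^0-w_d)v+\int_\Gamma z\,d(\mu_2-\mu_1)\ge0. \tag{28}$$
Taking constant $z$ yields the compatibility condition for the adjoint equation. Formula (9) and statement (L) then give (7).

*(d) implies (a).* Suppose that $\Xi=\{(u^0,y^0)\}$. For $g\in L^2(\Gamma)$, choose $y_d=y^0$ and $w_d=u^0+g$. The multiplier rule implies (28), and hence $\int_\Gamma gv\le C_g\|z\|_\infty$ on $\mathcal A$. By the Banach–Steinhaus theorem,
$$\|v\|_{L^2(\Gamma)}\le C\|z\|_\infty\qquad\text{whenever }(u^0+v,\ y^0+z)\in\mathcal A. \tag{29}$$

By (A3), there is such a pair with $v\ne0$. Fix it, and fix $t\in(0,1)$. Apply Lyapunov's convexity theorem to the densities $v$ and $v^2$ on each cell of finer and finer partitions of $\Gamma$. This gives sets $S_j$ such that $v_j=v\mathbf 1_{S_j}$ satisfies
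$$\int_\Gamma v_j=0,\qquad \|v_j\|_{L^2}^2=t\|v\|_{L^2}^2,\qquad v_j\rightharpoonup tv\ \text{ in }L^s(\Gamma).$$
The controls $u^0+v_j$ belong to $U_{ad}$. By (5), the corresponding state differences, with suitable means, converge uniformly to $tz$. Then (29) gives $\sqrt t\,\|v\|_{L^2}\le Ct\|z\|_\infty$, which is impossible for small $t$.

*The estimates (8).* Let $\Gamma\in C^{1,\alpha}$. The first estimate follows from (27) and Theorem 2(i). For the second, take $\delta$ from (26), with $\varepsilon$ so small that $\sqrt\delta\le1/(4M)$.

If $m^*<\sqrt\delta$, then (24) places both $y_\varepsilon$ and $y^0$ within $C\delta^{\kappa/2}$ of $y^*$.

If $m^*\ge\sqrt\delta$, form the admissible pair (25) from $(u_\varepsilon,y_\varepsilon)$. Convexity of $I$ gives
$$I(u^0,y^0)\le I(u_\varepsilon,y_\varepsilon)+C\sqrt\delta.$$
The pair $(u_\varepsilon,y_\varepsilon)$ minimizes the quadratic functional $I$ over a convex set containing $(u^0,y^0)$. Therefore
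$$\|y_\varepsilon-y^0\|_{L^2(\Omega)}^2\le I(u^0,y^0)-I(u_\varepsilon,y_\varepsilon)\le C\sqrt\delta .$$
Interpolation with the $C^{0,\sigma}$ bound completes the proof. $\square$

## References

ADOLFSSON, V. and ESCAURIAZA, L. (1997) $C^{1,\alpha}$ domains and unique continuation at the boundary. *Comm. Pure Appl. Math.* **50** (10), 935–969.

BAOUENDI, M. S. and ROTHSCHILD, L. P. (1993) A local Hopf lemma and unique continuation for harmonic functions. *Internat. Math. Res. Notices* **1993** (8), 245–251.

BERHANU, S. (2021) A local Hopf lemma and unique continuation for elliptic equations. *Adv. Math.* **389**, 107912.

BONNANS, J. F. and CASAS, E. (1995) An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities. *SIAM J. Control Optim.* **33**, 274–298.

BORWEIN, J. M. and WOLKOWICZ, H. (1981) Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83**, 495–530.

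CAI, Y., ZHU, J. and ZHUGE, J. (2025) Quantitative unique continuation for Neumann problem in planar $C^{1,\alpha}$ domains. arXiv:2512.07297.

CARBERY, A., CHRIST, M. and WRIGHT, J. (1999) Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **12**, 981–1015.

CASAS, E. (1993) Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.* **31**, 993–1006.

GILBARG, D. and TRUDINGER, N. S. (2001) *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin.

GLASHOFF, K. and WECK, N. (1976) Boundary control of parabolic differential equations in arbitrary dimensions: supremum-norm problems. *SIAM J. Control Optim.* **14**, 662–681.

HOFFMAN, A. J. (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265.

HÖRMANDER, L. (1963) *Linear Partial Differential Operators.* Springer, Berlin.

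KHAN, A. and SAMA, M. (2013) A new conical regularization for some optimization and optimal control problems: Convergence analysis and finite element discretization. *Numer. Funct. Anal. Optim.* **34** (8), 861–895.

KOGUT, P. I., LEUGERING, G. and SCHIEL, R. (2016) On the relaxation of state-constrained linear control problems via Henig dilating cones. *Control and Cybernetics* **45** (2).

LI, Z. (2023) Unique continuation for Robin problems with non-smooth potentials. arXiv:2304.04342.

LIU, X., LÜ, Q., ZHANG, H. and ZHANG, X. (2021) Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems. arXiv:2102.00652.

NITTKA, R. (2011) Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations* **251**, 860–880.

ROBINSON, S. M. (1975) An application of error bounds for convex programming in a linear space. *SIAM J. Control* **13**, 271–273.

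SAWYER, E. T. (1984) Unique continuation for Schrödinger operators in dimension three or less. *Ann. Inst. Fourier* **34** (3), 189–200.

STURM, J. F. (2000) Error bounds for linear matrix inequalities. *SIAM J. Optim.* **10**, 1228–1248.

*Unique continuation for Neumann problems via Weiss-type monotonicity formulas* (2026) Preprint, arXiv:2612.29179.

WACHSMUTH, G. and WACHSMUTH, D. (2011) Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.* **17**, 858–886.
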